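# The Composition of L-infinity and Local Spatial Perturbations Defeats Every Nontrivial Classifier of Random Textures

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness to $\ell_\infty$ noise and robustness to spatial perturbations are known to conflict on specially designed classification tasks. We prove an impossibility result for their composition that holds for every classifier and every labelling. The adversary rearranges the pixels of an $n\times n$ image with $q$ channels, moving none farther than $r$, and then changes each value by at most $\epsilon$. The images come from a random texture, a class that includes independent pixels with densities bounded above and below, as well as Markov random fields with bounded potentials and strong spatial mixing. With $\lambda=\min(\epsilon^q r^2,\epsilon^2n^2)$, every classifier that is not almost constant has robust accuracy $e^{-\Omega(\lambda)}$. The constants do not depend on the resolution. On uniform images, pooling classifiers show that this order of the exponent is optimal. On the same images, each perturbation alone, and even their union, permits robust accuracy close to 1.

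## 1 Introduction

Small changes to an image can alter the decision of an accurate classifier, whether they affect the values of its pixels [1] or their positions [2, 3]. Concentration of measure shows that in simple models this vulnerability is unavoidable for $\ell_2$ perturbations [4–6]. That explanation fails for $\ell_\infty$ noise, because a classifier that thresholds one pixel is almost always robust to it. It also fails for rearrangements of pixels, which preserve mean brightness. Each threat model leaves some feature of the image intact.

Rowe, Thérien, Czarnecki and Zhang [7] found that composing $\ell_\infty$ noise with rotations and translations (RT) is much more damaging than taking their union. In a model where RT acts by swapping features, they showed that linear classifiers cannot resist the composition, and they noted that richer classifiers might. This raises a question that depends on neither the architecture nor the task: does *any* feature of an image survive the composition? We answer it for random textures and local rearrangements of pixels. Our contributions are as follows.

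- We prove that every nontrivial classifier has compositional robust accuracy $e^{-\Omega(\lambda)}$. For large greyscale images, failure is therefore forced once $\epsilon r^2$ exceeds a constant.
- We give matching classifiers, and show that robust accuracy can be close to 1 under the union while being exponentially small under the composition.
- For comparison, we show that rigid translations have the much larger critical budget $\epsilon\asymp1/\log r$.

## 2 Related work

Many works derive adversarial vulnerability for all classifiers from isoperimetry [4–6]. Product measures do not concentrate in $\ell_\infty$ [8], and influence inequalities give logarithmic rates under a transitive symmetry [9, 10]. Trade-offs between $\ell_\infty$ and spatial robustness have been proved on particular distributions. Tramèr and Boneh [11] did so for all classifiers on a task with one strong feature and many weak ones, and Kamath et al. [12] gave a further construction. Our work is closest to [7, 11], from which we take the abstraction of a spatial perturbation as a permutation. We differ in letting every pixel move, and in requiring no relation between the label and any designated feature.

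Mathematically, our threat model is a bottleneck matching between images. Minimax matching theorems [13, 14] show that two independent random point sets are close, and Goel et al. [15] deduce concentration from this, with logarithmic losses. Such an argument cannot give our result. For fixed $r$ and $\epsilon<1/2$, two independent large uniform images are with high probability *not* within reach of each other, since somewhere one has a bright pixel where the other has a dark square of radius $r$. We instead build on the functional isoperimetric inequalities of Bobkov [16] and Bobkov and Götze [17], and on entropy factorization [18].

## 3 Preliminaries

An image is a point $x\in([0,1]^q)^\Lambda$, where $\Lambda=\{1,\dots,n\}^2$. Fix budgets $0<\epsilon\le1$ and $0<r\le n$. An *$r$-shuffle* is a permutation $\pi$ of $\Lambda$ with $\|\pi(i)-i\|_\infty\le r$ for all $i$. It acts on images by $(\pi x)_{\pi(i)}=x_i$. The adversarial reachable regions are the following sets of images:

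$$\mathcal A^{\ell_\infty}(x)=\{x':\|x'-x\|_\infty\le\epsilon\},\qquad \mathcal A^{\rm S}(x)=\{\pi x:\pi\text{ is an $r$-shuffle}\},$$

$$\mathcal A^{\ell_\infty\cup\,\rm S}(x)=\mathcal A^{\ell_\infty}(x)\cup\mathcal A^{\rm S}(x),\qquad \mathcal A^{\ell_\infty\circ\,\rm S}(x)=\bigcup_{x'\in\mathcal A^{\rm S}(x)}\mathcal A^{\ell_\infty}(x').$$

A shuffle is a special flow-field deformation [3], so our impossibility results also apply to arbitrary flows of displacement at most $r$.

Write $x\sim x'$ if $x'\in\mathcal A^{\ell_\infty\circ\,\rm S}(x)$. This relation is reflexive and symmetric, and budgets add when moves are made in succession. Two sets are *separated* if no point of one is related to a point of the other.

A classifier $f$ is a Borel map to a finite set of labels. Given a threat model $\mathcal A$ and an image distribution $\mu$, put

$$R_y=\{x: f=y\text{ on }\mathcal A(x)\},\qquad \mathrm{Stab}(f)=\sum_y\mu(R_y).$$

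The sets $R_y$ are co-analytic, hence $\mu$-measurable. For any labelling, the robust accuracy of $f$ is at most $\mathrm{Stab}(f)$, with equality if $f$ makes no clean errors.

Finally, $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$, and $\mathrm{Ent}(g\mid Z)$ is the same quantity under the conditional law given $Z$.

## 4 On the Impossibility of Compositional Robustness for Arbitrary Classifiers

### 4.1 Statistical Setting

We call the law $\mu$ of an image $X$ a *$(\kappa,\delta)$-texture*, where $\kappa\ge1$ and $0<\delta\le1$, if there is a latent variable $Z$ with two properties.

**(T1) Local randomness.** $Z$ determines a set $\Lambda_Z$, equal to $\Lambda$ or to one of its two checkerboard classes, together with all pixels outside it. Given $Z$, the pixels in $\Lambda_Z$ are independent, with densities taking values in $[1/\kappa,\kappa]$.

**(T2) Mixing.** $\mathbb E\,\mathrm{Ent}(g\mid Z)\ge\delta\,\mathrm{Ent}(g)$ for every bounded $g=g(X)\ge0$.

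No stationarity or invariance under shuffles is assumed. There are two basic examples, with parameters independent of $n$.

- *Independent pixels*, each with its own density in $[1/\kappa,\kappa]$. Take $Z$ constant and $\delta=1$. This includes any fixed scene observed through such noise.
- *Nearest-neighbour Markov random fields* with bounded potentials and strong spatial mixing, which holds in particular at high temperature. Caputo and Parisi [18, Theorem 2.3] prove that these satisfy
$$\mathrm{Ent}(g)\le C\,\mathbb E\big[\mathrm{Ent}(g\mid X_{\rm even})+\mathrm{Ent}(g\mid X_{\rm odd})\big]$$
with $C$ independent of the region. Let $Z$ reveal a uniformly chosen checkerboard class, and take $\delta=1/(2C)$.

We measure the strength of the compositional adversary by

$$\lambda=\min(\epsilon^qr^2,\ \epsilon^2n^2).$$

The second term matters only when $q=1$.

**Theorem 4.1 (No nontrivial classifier is compositionally robust).** *There is $a=a(q,\kappa,\delta)>0$ such that the following hold for all $n,\epsilon,r$ and every $(\kappa,\delta)$-texture $\mu$, with $\gamma=e^{-a\lambda}$.*

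1. *Separated measurable sets $A,B$ satisfy $\min(\mu(A),\mu(B))\le\gamma$.*
2. *Every classifier either outputs one label with probability at least $1-\gamma$, or has $\mathrm{Stab}(f)\le3\gamma$ under the composition.*
3. *Every binary classifier has $\min(\mu(R_+),\mu(R_-))\le\gamma$ under the union.*

Part 1 is a concentration inequality: any set of measure greater than $\gamma$ can be reached from all but a $\gamma$ fraction of images. Parts 2 and 3 distinguish the two multi-perturbation adversaries. Against the union a classifier must give up one class. Against the composition it loses every class, unless it is almost constant.

The data need only be close to a texture. Suppose the two class-conditional laws have relative entropy at most $D$ with respect to $\mu$. Part 3 and the inequality $\nu(A)\log(1/\mu(A))\le \mathrm{KL}(\nu\|\mu)+\log2$ show that one class has robust accuracy at most $(D+\log2)/(a\lambda)$.

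The proof is in Appendix A. For greyscale images, it lists pixels along a path and regards each as a point with two coordinates, position and intensity. Each threat alone moves these points in one direction, whereas the composition moves them in the plane. Two is the dimension in which the Sobolev inequality bounds an $L^2$ norm by the $L^1$ norm of the gradient at every scale. This turns an $\ell_\infty$ budget into Gaussian concentration.

## 5 Matching Defenses

In this section $\mu$ is uniform, $n\ge2$, $r$ is an integer, and $\epsilon\le1/(4q)$. A binary classifier is *balanced* if it outputs each label with probability $1/2$.

### 5.1 Proposed defense methods

We use four classifiers.

- The **pixel** classifier thresholds one fixed channel value $x_*$ at $1/2$.
- **Average pooling** thresholds the mean of all values at $1/2$.
- **Max pooling** outputs $+$ if some pixel of a corner patch has all its channels above a threshold.
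- The **conjunction**, with parameter $\beta\in(0,1/2)$, outputs $-$ exactly when both $x_*$ and the fractional part of the sum of all values are below $\beta$.

### 5.2 Results

**Theorem 5.1 (The exponent is optimal, and composition is necessary).** *There is $C=C(q)$ such that:*

1. *Under the composition, some balanced pooling classifier has*
$$\mathrm{Stab}(f)\ge\max\big(e^{-C(1+\lambda)},\ 1-C\lambda^{1/(4q)}\big).$$
2. *The pixel classifier has $\mathrm{Stab}(f)=1-2\epsilon$ under $\ell_\infty$ noise, and average pooling has $\mathrm{Stab}(f)=1$ under shuffles.*
3. *The conjunction outputs $-$ with probability $\beta^2$ and has $\mathrm{Stab}(f)\ge1-2\beta-\epsilon$ under the union.*

Thus the best compositional stability of a balanced classifier tends to 1 as $\lambda\to0$, and is $e^{-\Theta(\lambda)}$ as $\lambda\to\infty$.

For example, take $q=1$, $\epsilon=1/r$ and $n\ge r^2$, with $r$ large. Both budgets are small relative to their ranges, and $\lambda=r$.

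| Threat model | Classifier | $\mathrm{Stab}(f)$ |
|---|---|---|
| $\ell_\infty$ | pixel | $1-2/r$ |
| Shuffle | average pooling | $1$ |
| Union | conjunction, $\beta=1/r$ | at least $1-3/r$ |
| Composition | any with two outputs of probability at least $1/r^2$ | at most $3e^{-ar}$ |

The last row includes the three classifiers above it.

### 5.3 Comparing with rigid translations

Rigid motions preserve local patterns, so they are weaker than shuffles. Standard tools, namely Talagrand's influence inequality [9] and the tribes construction [19], quantify the difference.

**Proposition 5.2.** *Let $q=1$ and $r_0\le r<n/2$, where $r_0$ is an absolute constant. Compose $\ell_\infty$ noise with cyclic translations by at most $r$ in each direction.*

1. *Every binary classifier has $\min(\mu(R_+),\mu(R_-))\le C/(\epsilon\log r)$.*
2. *Some classifier outputs each label with probability at least $1/13$ and has $\mathrm{Stab}(f)\ge1-C(\epsilon\log r+1/r)$.*

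### 5.4 Takeaways

On large uniform greyscale images, the $\ell_\infty$ budget that both classes can tolerate is of constant order without a spatial adversary. It falls to order $1/\log r$ with rigid translations, and to order $1/r^2$ with shuffles. Additional capacity or training cannot change these limits. Moreover, high overall accuracy against the union gives no guarantee against the composition at the same budgets.

## 6 Conclusion

We determined, up to constants in the exponent, how robust an arbitrary classifier can be to $\ell_\infty$ noise composed with local shuffles on uniform images, and proved the same upper bound for all textures. The result has three limitations. Natural images need not satisfy (T1) or (T2), and we do not claim that well-separated object classes cannot be classified robustly. Shuffles need not be smooth deformations. Finally, the proof shows that adversarial examples exist without finding them. An efficient attack at the threshold $\lambda\asymp1$ remains open.

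## A Proof of Theorem 4.1

Let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $I$ is concave, $I\le1$, and $I''=-1/I$.

A probability space with a reflexive symmetric relation *has gap $s$* if all separated sets of positive measure satisfy

$$\Phi^{-1}(\mathbb P(A))+\Phi^{-1}(\mathbb P(B))\le-s. \tag{1}$$

For $s\ge0$, this implies $\mathbb P(A)\mathbb P(B)\le\Phi(-s/2)\le e^{-s^2/8}$.

We first find a gap for one block of uniform pixels, then for many blocks at once. We then find such blocks inside any texture and iterate.

### A.1 Unordered points in the plane

The first lemma adapts the inequality of [17] to symmetric functions.

**Lemma A.1.** *Let $Y_1,\dots,Y_m$ be i.i.d., and let $f(Y_1,\dots,Y_m)\in[0,1]$ be symmetric. Put $\sigma=\mathrm{Var}(f\mid Y_1,\dots,Y_{m-1})^{1/2}$. Then*
$$I(\mathbb Ef)\le\mathbb EI(f)+\sqrt{2m}\,\mathbb E\sigma.$$

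*Proof.* For $u\in(0,1)$ and $v\in[0,1]$, concavity gives $I(u+t(v-u))\ge(1-t)I(u)$. Taylor's formula with integral remainder therefore yields
$$I(v)\ge I(u)+I'(u)(v-u)-(v-u)^2/I(u).$$
Hence a $[0,1]$-valued variable $M$ with mean $u$ satisfies $\mathbb EI(M)\ge I(u)-\mathrm{Var}(M)/I(u)$. It follows that
$$(\mathbb EI(M))^2\ge I(\mathbb EM)^2-2\,\mathrm{Var}(M). \tag{2}$$
Indeed, we may square if $\mathrm{Var}(M)\le I(u)^2$, and otherwise the right side of (2) is negative. The cases $u\in\{0,1\}$ are trivial.

Let $\mathbb E_j$ denote conditioning on $Y_1,\dots,Y_j$, and put $M_j=\mathbb E_jf$ and $S_j=\mathbb E_j\sigma$. Define
$$g(z)=f(Y_1,\dots,Y_{m-1},z)-M_{m-1},$$
so that $\sigma=\|g\|_2$, the norm being taken in $z$. For $j<m$, symmetry shows that $(\mathbb E_jg)(z)$ is the value of $M_{j+1}-M_j$ when $Y_{j+1}=z$. Consequently
$$\mathrm{Var}(M_{j+1}\mid Y_1,\dots,Y_j)^{1/2}=\|\mathbb E_jg\|_2\le S_j.$$
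By convexity of the Euclidean norm and (2),
$$\mathbb E_j\sqrt{I(M_{j+1})^2+2(j+1)S_{j+1}^2}\ge\sqrt{(\mathbb E_jI(M_{j+1}))^2+2(j+1)S_j^2}\ge\sqrt{I(M_j)^2+2jS_j^2}.$$
Chaining these inequalities gives $I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+2m\sigma^2}$, which implies the claim. ∎

Next is a planar Sobolev inequality, proved by a row-and-column argument as in [20].

**Lemma A.2.** *For Lipschitz $g:[0,1]^2\to[0,1]$,*
$$\mathrm{Var}(g)^{1/2}\le\tfrac12\int\big(|\partial_1g|+|\partial_2g|\big).$$

*Proof.* Let $\alpha(t)$ and $\beta(t)$ be the measures of the sets of rows and of columns on which $\mathbf 1_{g>t}$ is nonconstant. We claim that
$$\mathrm{Var}(\mathbf 1_{g>t})^{1/2}\le(\alpha(t)+\beta(t))/2.$$
This is clear if either measure is 1. Otherwise there are constant rows and constant columns. Since they cross, they all carry the same value. The other value then occupies area at most $\alpha(t)\beta(t)$, which proves the claim.

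Integrate in $t$ using Minkowski's inequality. The integral $\int\alpha(t)\,dt$ is the mean oscillation of $g$ along a row, so it is at most $\int|\partial_1g|$. The same argument applies to $\beta$. ∎

**Lemma A.3.** *Let $A,B\subset([0,1]^2)^m$ have positive volume and be invariant under permuting the $m$ points. If their $\ell_\infty$ distance is at least $\rho>0$, then (1) holds with $s=\rho\sqrt{2m}$.*

*Proof.* For symmetric Lipschitz $f$ with values in $[0,1]$, apply Lemma A.2 to the last point. By symmetry, $\mathbb E\sigma\le\mathbb E\|\nabla f\|_1/(2m)$. Lemma A.1 gives
$$I(\mathbb Ef)\le\mathbb EI(f)+\mathbb E\|\nabla f\|_1/\sqrt{2m}.$$

The function $F=\mathrm{dist}_\infty(\cdot,A)$ is symmetric and has $\|\nabla F\|_1\le1$ almost everywhere. Put $p(t)=\mathbb P(F\le t)$, so that $\mathbb P(A)\le p(t)\le1-\mathbb P(B)$ for $0\le t<\rho$. Taking $f=\min(1,(t+\eta-F)_+/\eta)$ gives
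$$I(\mathbb Ef)\le\Big(1+\frac1{\eta\sqrt{2m}}\Big)\big(p(t+\eta)-p(t)\big).$$
Let $\eta\downarrow0$. We obtain $p'(t)\ge\sqrt{2m}\,I(p(t))$ for almost every $t$. Thus the nondecreasing function $\Phi^{-1}\circ p$ has derivative at least $\sqrt{2m}$ almost everywhere on $[0,\rho)$. Integrating proves the lemma. ∎

### A.2 Blocks of uniform pixels

**Lemma A.4 (One channel).** *Relate two sequences in $[0,1]^m$ if one is obtained from the other by a permutation moving each entry at most $k$ places, followed by changes of size at most $\epsilon$. If $m\le2^{k-1}$, the uniform measure has gap $\rho\sqrt{2m}-1$, where $\rho=\min(\epsilon,k/(16m))$.*

*Proof.* Draw $m$ uniform points $(U_j,Y_j)$ in the square and list the $Y_j$ in increasing order of $U_j$, discarding the null set of ties. This list is uniform on $[0,1]^m$ and independent of $(U_j)$.

Call a configuration *regular* if no interval of length $2\rho$ contains more than $k$ of the $U_j$. A union bound over the leftmost point shows that regularity fails with probability at most
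$$m\binom mk(2\rho)^k\le m(e/8)^k\le\tfrac12.$$

Let $A,B$ be separated. They are disjoint, so we may assume $\mathbb P(A)\le1/2$. Let $\tilde A$ consist of the regular configurations whose list lies in $A$, and let $\tilde B$ consist of all configurations whose list lies in $B$. Both are permutation invariant, with $\mathbb P(\tilde A)\ge\mathbb P(A)/2$ and $\mathbb P(\tilde B)=\mathbb P(B)$.

Move every point of a regular configuration by at most $\rho$. Two points can exchange order only if their $U$-coordinates were within $2\rho$. Hence each rank changes by at most $k$, while each value changes by at most $\epsilon$. It follows that $\tilde A$ and $\tilde B$ are at distance at least $\rho$.

Now apply Lemma A.3 and the bound $\Phi^{-1}(p/2)\ge\Phi^{-1}(p)-1$ for $p\le1/2$. This bound holds because $(\log\Phi)'\ge\sqrt{2/\pi}>\log2$ on $(-\infty,0]$. ∎

**Lemma A.5 (Several channels).** *Let $q\ge2$. Relate two sequences in $([0,1]^q)^m$ if they are within $\epsilon$ in $\ell_\infty$ after an arbitrary permutation. The uniform measure has gap $\sqrt{2m(\epsilon/9)^q}$.*

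*Proof.* We fold the square into the colour cube. Let $b=\lceil2/\sqrt\epsilon\rceil$, so that $2\le b\le3/\sqrt\epsilon$. For $z=(s,t)\in[0,1]^2$, list the linear forms
$$b^js,\quad b^jt\qquad(j=q-2,\ q-4,\ \dots;\ j\ge0),$$
followed by $s/b+t$ if $q$ is odd. There are $q$ forms in all. Given $\omega\in[0,1]^q$, add $\omega_l/b^2$ to the $l$-th form and apply $w\mapsto2\,\mathrm{dist}(w,\mathbb Z)$. Call the resulting vector $\chi(z,\omega)$.

If $(z,\omega)$ is uniform, so is $\chi(z,\omega)$. To see this, expand $s$ and $t$ in base $b$ and work modulo 1. The form $b^js$ contains the summand $s_{j+1}/b+s_{j+2}/b^2$, and similarly for $b^jt$. The mixed form contains $t_1/b+s_1/b^2$. In each case these two digits occur neither elsewhere in that form nor in any earlier form. Together with $\omega_l/b^2$, they supply an independent uniform summand.

If $\|z-z'\|_\infty\le b^{-q}$, each form changes by at most $b^{-2}$. Therefore, for all $\omega,\omega'$,
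$$\|\chi(z,\omega)-\chi(z',\omega')\|_\infty\le4/b^2\le\epsilon.$$

Given separated $A,B$, close both under permutations, which keeps them separated. Let $\tilde A$ be the set of $(z_j)_{j\le m}$ for which $(\chi(z_j,\omega^{(j)}))_{j\le m}\in A$ with positive probability over the $\omega^{(j)}$. Define $\tilde B$ likewise. These sets are permutation invariant, have measures at least those of $A$ and $B$, and are at distance at least $b^{-q}$. Lemma A.3 completes the proof. ∎

The next lemma is a standard type of tensorization for uniform enlargement (compare [21]). It is the reason no factor of $\log n$ appears.

**Lemma A.6.** *A finite product of spaces with gap $s>0$ has gap $s$, when points are related if they are related in every coordinate.*

*Proof.* It suffices to treat two factors. For separated $A,B$ with sections $A_x,B_x$, put $\alpha(x)=\Phi^{-1}(\mathbb P_2(A_x))$ and $\beta(x)=\Phi^{-1}(\mathbb P_2(B_x))$. By the gap of the second factor, $\{\alpha>t\}$ and $\{\beta>-s-t\}$ are separated in the first factor for every $t$.

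The planar sets
$$A^*=\{(t,v):\Phi(v)<\mathbb P_1(\alpha>t)\},\qquad B^*=\{(t,v):\Phi(-v)<\mathbb P_1(\beta>-t)\}$$
have standard Gaussian measures $\mathbb P(A)$ and $\mathbb P(B)$. Suppose that $(t,v)\in A^*$ and $(t',v')\in B^*$ satisfy $t'\le t+s$ and $v'\le v+s$. Then
$$\mathbb P_1(\alpha>t)>\Phi(v),\qquad\mathbb P_1(\beta>-s-t)>\Phi(-v-s),$$
contradicting the gap of the first factor. So $A^*$ and $B^*$ are at Euclidean distance at least $s$. The Gaussian isoperimetric inequality [16] states that two such sets satisfy (1). ∎

### A.3 Finding uniform pixels inside a texture

We use Shearer's inequality in the following form [18, Lemma 4.2]. If $X$ has independent coordinates, and an independent random set $S$ contains each coordinate with probability at least $\theta$, then
$$\mathbb E\,\mathrm{Ent}(g\mid S,X_{S^c})\ge\theta\,\mathrm{Ent}(g). \tag{3}$$
For the rest of this appendix, constants depend only on $q,\kappa,\delta$. Put $\delta'=\delta/(2\kappa^2)$.

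**Lemma A.7.** *There are $c_1,C_1>0$ such that, whenever $\lambda\ge C_1$, some random variable $W$ defined jointly with $X\sim\mu$ satisfies:*

1. *$\mathbb E\,\mathrm{Ent}(g\mid W)\ge\delta'\,\mathrm{Ent}(g)$ for all bounded $g=g(X)\ge0$.*
2. *$\mathbb P(X\in A\mid W)\,\mathbb P(X\in B\mid W)\le e^{-c_1\lambda}$ almost surely, for all separated Borel sets $A,B$.*

*Proof.* Taking $C_1$ large ensures that $r$ is large and $1/\epsilon\le r^2$.

*Tiles and blocks.* Let $h=\lfloor r/4\rfloor$. Cut each axis into intervals with lengths in $[h,2h]$. This gives $T\asymp n^2/r^2$ rectangular tiles. Order them along a snake, so that consecutive tiles share a side. The union of two consecutive tiles then has diameter at most $r$. Put
$$L=\min(\lfloor1/\epsilon\rfloor,T)\ \text{ if }q=1,\qquad L=1\ \text{ if }q\ge2.$$
Cut the snake into *blocks* of between $L$ and $2L-1$ consecutive tiles.

Let $k=\lfloor h^2/(6\kappa^2)\rfloor$. For $S\subset\Lambda$, let $S^\sharp$ be the part of $S$ lying in those blocks whose every tile contains at least $k$ sites of $S$. The map $S\mapsto S^\sharp$ is increasing.

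*Splitting.* Let $p_i$ be the conditional density of pixel $i$ given $Z$. Take i.i.d. uniform $\xi_i\in[0,1]$, independent of $(X,Z)$, and define
$$V=\Big\{i\in\Lambda_Z:\xi_i\le\frac1{\kappa p_i(X_i)}\Big\},\qquad V_0=\{i\in\Lambda_Z:\xi_i\le\kappa^{-2}\}\subset V.$$
Set $W=(Z,V,X_{\Lambda\setminus V^\sharp})$. Given $Z$, the law of $X_i$ restricted to the event $\{i\in V\}$ has constant density $1/\kappa$. Hence, given $W$, the pixels in $V^\sharp$ are independent and uniform.

*Part 1.* The set $V$ is determined by $Z$, $\xi$ and the pixels outside $V_0$. Since $V_0^\sharp\subset V^\sharp$, the variable $W$ is a function of $W_0=(Z,\xi,X_{\Lambda\setminus V_0^\sharp})$. Jensen's inequality gives
$$\mathbb E\,\mathrm{Ent}(g\mid W)\ge\mathbb E\,\mathrm{Ent}(g\mid W_0).$$
Each tile contains at least $h^2/3$ sites of $\Lambda_Z$. By Chernoff's bound and $L\le r^2$, each $i\in\Lambda_Z$ satisfies
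$$\mathbb P(i\in V_0^\sharp\mid Z)\ge\kappa^{-2}-2Le^{-h^2/(24\kappa^2)}\ge\kappa^{-2}/2.$$
Given $Z$, the set $V_0^\sharp$ is a function of $\xi$, which is independent of $X$. Applying (3) conditionally on $Z$, and then (T2), proves Part 1.

*Part 2.* Fix $W$. If $V^\sharp$ is empty, then $X$ is determined and the product of probabilities is zero. Otherwise consider a block meeting $V^\sharp$. It contains $m$ sites of $V^\sharp$, where $kL\le m\le8h^2L$. Thus $k\asymp r^2$ and $m\asymp r^2L$.

If $q\ge2$, the block is one tile, so every permutation of these sites is an $r$-shuffle. Lemma A.5 gives a gap of at least $c\sqrt\lambda$.

If $q=1$, list the sites tile by tile. Each tile contributes at least $k$ entries, so entries at most $k$ places apart lie in equal or consecutive tiles. The permutations of Lemma A.4 are therefore $r$-shuffles. Also $m\le8h^2r^2\le2^{k-1}$ for large $r$, and
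$$\rho^2m=\min\Big(\epsilon^2m,\frac{k^2}{256m}\Big)\gtrsim\min\Big(\epsilon^2r^2L,\frac{r^2}L\Big)\gtrsim\min(\epsilon r^2,\epsilon^2n^2)=\lambda.$$
For large $C_1$, Lemma A.4 again gives a gap of at least $c\sqrt\lambda$.

Moves in different blocks combine into a single move with budgets $(\epsilon,r)$. The sections of $A$ and $B$ are thus separated in the product of the blocks. Lemma A.6 proves Part 2 with $c_1=c^2/8$. ∎

### A.4 Completing the proof

For compact $A$, let $A^+$ be the compact set of images related to some point of $A$. Write $\ell(A)=\log(1/\mu(A))$.

**Lemma A.8.** *There is $C_2$ such that $\ell(A)\ge\log2$ and $\lambda\ge C_2\ell(A)$ imply*
$$\ell(A^+)\le(1-\delta'/2)\,\ell(A).$$

*Proof.* Choose $C_2\ge C_1/\log2$, so that Lemma A.7 applies. Put $p=\mu(A)$, $u=\mathbb P(A\mid W)$ and $w=\mathbb P(A^+\mid W)\ge u$. Part 1 of that lemma, with $g=\mathbf 1_A$, gives
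$$\mathbb E[u\log(1/u)]\ge\delta'p\,\ell(A).$$
The set $A$ is separated from the complement of $A^+$. Part 2 and the inequality $\log(1+y)\le\sqrt y$ give, wherever $u>0$,
$$u\log(1/w)\le u\sqrt{(1-w)/w}\le\sqrt{u(1-w)}\le e^{-c_1\lambda/2}.$$
By Jensen's inequality under the density $u/p$,
$$\ell(A)-\ell(A^+)=\log\frac{\mathbb Ew}p\ge\frac1p\,\mathbb E\Big[u\log\frac wu\Big]\ge\delta'\ell(A)-e^{\ell(A)-c_1\lambda/2}.$$
Since $\ell(A)\ge\log2$, the last exponential is at most $\delta'\ell(A)/2$ when $C_2$ is large. ∎

*Proof of Theorem 4.1.* **Part 1.** Suppose that $A,B$ are separated and both have measure greater than $e^{-a\lambda}$. By inner regularity we may assume they are compact.

Start from $A_0=A$. While $\mu(A_j)\le1/2$, let $A_{j+1}$ be the enlargement of $A_j$ with budgets $(t_j\epsilon,t_jr)$, where
$$t_j=\big(C_2\ell(A_j)/\lambda\big)^{1/(q+2)}.$$
Multiplying both budgets by $t\le1$ leaves a strength of at least $t^{q+2}\lambda$. If $a\le1/C_2$, induction and Lemma A.8 therefore give $t_j\le1$ and $\ell(A_j)\le(1-\delta'/2)^ja\lambda$. The process stops after finitely many steps, and
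$$\sum_jt_j\le\frac{(C_2a)^{1/(q+2)}}{1-(1-\delta'/2)^{1/(q+2)}}\le\frac12$$
for a sufficiently small $a=a(q,\kappa,\delta)$.

Thus the images within budgets $(\epsilon/2,r/2)$ of $A$ have measure greater than $1/2$. The same holds for $B$. Some image lies in both enlargements, so a point of $A$ is related to a point of $B$. This contradicts separation.

**Part 2.** We may assume that $\gamma<1/3$ and that every label has probability below $1-\gamma$. Split the labels into two groups, each of probability greater than $\gamma$. If one label has probability greater than $\gamma$, it can form a group alone. Otherwise, add labels to a group until its total first exceeds $\gamma$.

The union of the sets $R_y$ over one group is separated from the set on which $f$ takes a value in the other group. By Part 1 it has measure at most $\gamma$. Summing over both groups gives $\mathrm{Stab}(f)\le2\gamma$.

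**Part 3.** Suppose $x\in R_+$, $x'\in R_-$ and $x\sim x'$, through a shuffle $\pi$. Then $\pi x\in\mathcal A^{\rm S}(x)\cap\mathcal A^{\ell_\infty}(x')$, so $\pi x$ would receive both labels. Hence $R_+$ and $R_-$ are separated, and Part 1 applies. ∎

## B Proof of Theorem 5.1

**Part 1.** First suppose $\lambda=\epsilon^qr^2$. Let $v_i$ be the smallest channel of pixel $i$, so that $\mathbb P(v_i>1-t)=t^q$ for $t\in[0,1]$. For a patch $Q=\{1,\dots,b\}^2$, output $+$ if $\max_Qv_i>1-\tau$, where $(1-\tau^q)^{b^2}=1/2$. This classifier is balanced, with $\tau^q\asymp b^{-2}$ and $\tau+\epsilon\le1-1/(4q)$.

Take $b=r$. An image lies in $R_-$ if $v_i\le1-\tau-\epsilon$ at every site within distance $r$ of $Q$. This has probability at least
$$\big(1-(\tau+\epsilon)^q\big)^{4r^2}\ge e^{-C(1+\lambda)}.$$

For the second bound we may assume $\lambda\le1$. Take $b=\min(n,\lceil r\lambda^{-1/4}\rceil)$, so that $\epsilon/\tau=O(\lambda^{1/(2q)})$. The output can be changed only in two cases.

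- Some $i\in Q$ has $|v_i-(1-\tau)|\le\epsilon$. This has probability $O(b^2\epsilon(\tau+\epsilon)^{q-1})=O(\epsilon/\tau)$.
- Some pixel that can cross the boundary of $Q$ has $v_i>1-\tau-\epsilon$. There are no such sites if $b=n$. Otherwise there are at most $4br$, and the probability is $O(r/b)=O(\lambda^{1/4})$.

The remaining case is $q=1$ and $\lambda=\epsilon^2n^2$. Average pooling is stable whenever the mean $\bar x$ satisfies $|\bar x-1/2|>\epsilon$. The standard exponential-tilting lower bound gives this event probability at least $e^{-C(1+\epsilon^2n^2)}$ for $\epsilon\le1/4$. Moreover, $n(\bar x-1/2)$ is log-concave with variance $1/12$, so its density is bounded by an absolute constant. The complementary event therefore has probability $O(\sqrt\lambda)$.

**Part 2** is immediate from the definitions.

**Part 3.** The value $x_*$ and the fractional part of the sum are independent and uniform, so the output is $-$ with probability $\beta^2$. Suppose that $x_*\ge\beta+\epsilon$ and the fractional part is at least $\beta$. The first condition preserves the output $+$ under $\ell_\infty$ noise, and the second preserves it under shuffles. Both hold with probability at least $1-2\beta-\epsilon$. ∎

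## C Proof of Proposition 5.2

**Part 1.** We may assume that $\epsilon\ge1/\log r$ and that both $R_\pm$ are nonempty. Let
$$F(x)=\min\big(1,\mathrm{dist}_\infty(x,f^{-1}(-))/\epsilon\big),$$
and let $H$ be the average of $F$ over the $N=(2r+1)^2$ translations. Then $H=1$ on $R_+$ and $H=0$ on $R_-$, so $\mathrm{Var}(H)\ge\frac12\min_y\mu(R_y)$. Translation invariance of $\mu$ gives
$$\sum_i\mathbb E|\partial_iH|\le1/\epsilon,\qquad\max_i\mathbb E|\partial_iH|\le1/(\epsilon N)\le1/r.$$

Regard $H$ as a function of the binary digits of the pixels. Flipping digit $j$ of pixel $i$ changes $H$ by at most $2^{1-j}\mathbb E|\partial_iH|$ in $L^1$. Talagrand's inequality [9] implies that a $[0,1]$-valued function of fair bits, whose $L^1$ influences are at most $\theta<1$ and sum to $J$, has variance at most $CJ/\log(1/\theta)$. This extends to countably many bits by martingale convergence. Hence $\mathrm{Var}(H)\le C/(\epsilon\log r)$.

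**Part 2.** Put $b=\min(n,r^2)$, $Q=\{1,\dots,b\}^2$ and $k=\lceil2\log_2b\rceil+1$. Let $Y$ count the sites of $Q$ that begin a cyclic horizontal run of $k$ values above $1/2$. Output $+$ if $Y>0$.

We have $1/4\le\mathbb EY\le1/2$. Counting overlapping runs gives $\mathbb EY^2\le(\mathbb EY)^2+3\,\mathbb EY$. The first and second moment bounds yield $1/13\le\mathbb P(Y>0)\le1/2$.

We may assume $\epsilon k\le1$. The output can change only if some length-$k$ window starting within distance $r$ of $Q$ has its minimum within $\epsilon$ of $1/2$, or if the start of some run can be translated across the boundary of $Q$. By a union bound, the first event has probability at most
$$9b^2\big[(\tfrac12+\epsilon)^k-(\tfrac12-\epsilon)^k\big]=O(\epsilon\log r).$$
The second is impossible if $b=n$, and otherwise has probability $O(br2^{-k})=O(1/r)$. ∎
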